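# Impact of Turn-Taking on Player Utilities: Minimax Regret in Every Game of Perfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning agents, such as a user and a chatbot, often pass control back and forth several times before either is rewarded, and their rewards need not agree. For a single exchange, Donahue et al. (2024) showed that $T^{2/3}$ is the best regret that both players can be promised against benchmarks that tolerate small errors. We determine the optimal rate for every finite game of perfect information with chance moves. Each game tree has an integer *order* $\kappa$, which counts certain changes of the moving player. If the players' rewards differ by at most $\mu$, the minimax regret is
$$\tilde\Theta\Big(\sqrt T+\mu^{\frac{\kappa-1}{\kappa+1}}\,T^{\frac{\kappa}{\kappa+1}}\Big).$$
The lower bound holds for a central planner, and the upper bound is attained by learners who see only their own moves and rewards. Every order occurs with two players, and logarithmically many turns already force regret $\Omega(\mu T)$. For Markov games with $k$ turns, we attain the optimal exponent $k/(k+1)$ with polynomial dependence on the size of the game.

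## 1 Introduction

An interaction between learning agents rarely ends after one move each. A user writes a prompt, a chatbot answers, the user follows up, and the chatbot tries again (Example 2.4). A manager assigns a task, and the worker sometimes has to escalate it (Example 2.5). These environments are *multi-turn*, since control changes hands repeatedly. They are *stochastic*, since a later turn may or may not take place. They are also *misaligned*, since each agent learns from its own reward.

Donahue, Immorlica, Jagadeesan, Lucier and Slivkins (2024) asked what utility such a system can guarantee to *every* agent, in the case of one leader move followed by one follower move. They showed that exact Stackelberg payoffs are out of reach, introduced benchmarks that tolerate small errors by the other player, and proved that the optimal regret is $\tilde\Theta(T^{2/3})$. Their work leaves open whether $T^{2/3}$ is the full price of misalignment. *Is this price paid once, or again whenever control changes hands?*

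We answer this question for every finite game of perfect information. Our benchmark is exactly theirs when the game is a Stackelberg game.

- **A classification of game trees:** Along a path of the tree, count the first handoff between players, and count each later handoff only if a chance move intervenes. The order $\kappa$ is one plus the largest such count (Definition 2.3). With misalignment at most $\mu$, the minimax regret is
$$\Phi_\kappa(\mu,T):=\sqrt T+\mu^{\frac{\kappa-1}{\kappa+1}}T^{\frac{\kappa}{\kappa+1}},$$
up to a logarithm and a constant depending on the tree (Corollary 4.2). The rates $T^{1/2}$ and $T^{2/3}$ thus begin an infinite sequence that continues with $T^{3/4},T^{4/5},\dots$
- **Linear regret in long interactions:** The lower bound holds even for a central planner (Theorem 3.1). In two-player games with $O(k)$ nodes and no near-ties, regret against the backward-induction payoffs can stay linear for $4^k$ rounds (Corollary 3.2).
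- **Decentralized algorithms:** Separate bandit learners at the decision nodes match the lower bound on every tree (Theorem 4.1). If moves are public, a polynomial-time algorithm attains the exponent $k/(k+1)$ in Markov games with $k$ turns of any length (Theorem 5.1).

The dependence on $\mu$ is new even for Stackelberg games, where the rate is $\sqrt T+\mu^{1/3}T^{2/3}$.

From an algorithmic perspective, our results show the limits of waiting for later movers to converge. Waiting works at any depth when there are no chance moves. A node behind a chance move, however, may be reached too rarely to finish learning, yet often enough to reverse an earlier decision. That reversal matters little to the player who makes it, but it can matter a great deal to the player who moved before. Each repetition of this pattern multiplies the number of rounds needed for accuracy $\epsilon$ by about $\mu/\epsilon$.

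### 1.1 Related Work

The closest work is Donahue et al. (2024). We build on their benchmark and on their idea of discarding observations made while a later mover explores. The top two nodes of our hard instances adapt their $2\times2$ lower bound. Benchmarks with a fixed tolerance for the leader appear in Bai et al. (2021) and Gan et al. (2023), and Yu and Chen (2024) prove gap-dependent convergence for decentralized Stackelberg learners. In these works, the follower responds to a single choice of the leader.

Several papers study deeper hierarchies. With a common reward, Kao et al. (2022) obtain $\tilde O(\sqrt T)$ regret at any depth. They widen each confidence interval by the regret of the agents below, a device we also use. With common adversarial costs and $k$ stages, Hou (2024) proves an $O(T^{k/(k+1)})$ upper bound, and an $\Omega(T^{(k-1)/k})$ lower bound for a restricted class of distributed policies. That exponent has a different source from ours, since a central planner in that model faces an ordinary bandit problem. Scheid et al. (2025) prove depth-dependent upper bounds for principal–agent trees with payments.

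In general-sum turn-based games, approximate *Nash* equilibria can be learned in polynomially many rounds (Li et al., 2020). Nash equilibria may rest on threats that would not be carried out, and Corollary 3.2 shows that backward-induction payoffs are exponentially harder to secure. Jehiel and Samet (2005) study asymptotic learning in perfect-information games. Brown (2021) learns correlated equilibria of stochastic games by locking well-visited states, with a guarantee exponential in the horizon.

In form, our main result resembles the classification of finite partial-monitoring games (Bartók et al., 2014), where $1/2$ and $2/3$ are the only nontrivial exponents. Our algorithms draw on arm elimination (Even-Dar et al., 2002), known states (Brafman and Tennenholtz, 2002), optimistic planning (Azar et al., 2017) and reward-free uncertainty bounds (Kaufmann et al., 2021).

## 2 Model and assumptions

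Let $\mathcal P$ be a finite set of players. A *game tree* $\Gamma$ is a finite rooted tree whose internal nodes are *chance nodes* or *decision nodes*. Each decision node $x$ has an owner $o(x)\in\mathcal P$, and its actions are its children. We write $x\prec y$ if $y$ is a proper descendant of $x$. In Sections 3 and 4, we assume that there is at least one decision node and that every internal node has at least two children.

An *instance* assigns to each chance node a distribution over its children, and to each leaf $z$ mean rewards $v_i(z)\in[0,1]$ for $i\in\mathcal P$. It has *misalignment at most* $\mu\in[0,1]$ if $|v_i(z)-v_j(z)|\le\mu$ for all $i,j,z$. Taking $\mu=1$ allows arbitrary rewards.

A *profile* $\sigma$ selects an action at each decision node. Let $V_i^\sigma(x)$ be player $i$'s expected reward when play starts at $x$ and follows $\sigma$. We omit $x$ when it is the root.

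### 2.1 Interaction between players

The game is played from the root in each of $T$ rounds. If round $t$ ends at the leaf $z_t$, each player $i$ receives an independent reward drawn from $\mathcal N(v_i(z_t),1)$. The players know $\Gamma$, $T$ and $\mu$, but not the instance.

**Information structures.** Under *strong decentralization*, a player sees only which of its own nodes were reached, its own actions and its own reward. Under *weak decentralization*, it also sees the whole path of play. In the *centralized* environment, one planner controls all moves and sees all paths and rewards. Each environment can simulate the ones before it.

### 2.2 Measuring regret

A decision node is a *response node* if one of its ancestors belongs to a different player. Otherwise it is an *opening node*. Every decision node below a response node is again a response node.

**Definition 2.1.** A profile $\sigma$ is an *$\epsilon$-equilibrium* if:

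1. at every response node $x$, $V^\sigma_{o(x)}(x)\ge V^\sigma_{o(x)}(a)-\epsilon$ for all actions $a$ at $x$; and
2. no player $i$ can raise $V_i^\sigma$ by more than $\epsilon$ by changing its actions at opening nodes.

Responses must be nearly optimal wherever they occur, because another player relies on them. Opening moves are judged by expected payoff, as in single-agent learning. If the root is the only opening node, this is the usual node-by-node form of approximate subgame perfection.

**Definition 2.2.** Fix a maximum tolerance $\gamma>0$. Let $\mathrm{BR}_i(\sigma)$ be the largest value that player $i$ can obtain when the others follow $\sigma$. The *$\gamma$-tolerant benchmark* is
$$\beta_i=\inf_{0\le\epsilon\le\gamma}\Big(\epsilon+\min_{\sigma\text{ an }\epsilon\text{-equilibrium}}\mathrm{BR}_i(\sigma)\Big).$$

On a Stackelberg game, $\beta_1$ and $\beta_2$ equal the $\gamma$-tolerant benchmarks of Donahue et al. (Lemma A.1). Player $i$'s regret is
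$$R_i(T)=\beta_iT-\mathbb E\sum_{t=1}^T v_i(z_t).$$
The *minimax regret* is the smallest bound on $\max_iR_i(T)$ that algorithms can guarantee over all instances on $\Gamma$ with misalignment at most $\mu$.

### 2.3 The order of a game

**Definition 2.3.** A *chain* is a sequence of decision nodes $x_1\prec\dots\prec x_d$ with $o(x_l)\ne o(x_{l+1})$ for all $l<d$. The *link* $(x_l,x_{l+1})$ is *random* if a chance node lies between its endpoints. A link *counts* if it is the first link or is random. The *order* $\kappa$ of $\Gamma$ is one plus the largest number of links that count in a chain.

A single-agent decision problem has order 1, and a Stackelberg game has order 2. A tree without chance nodes has order at most 2, however deep it is.

### 2.4 Real-world examples

**Example 2.4 (Conversation).** A user and a chatbot alternate for $k$ messages. After each message the session may end at random, for instance because the problem has been solved. This tree has order $k$.

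**Example 2.5 (Delegation).** A manager assigns a task to a worker, who carries it out in many steps in a random environment. The order is 2, regardless of the number of steps. If a random failure of the worker's action can send the task back to the manager for a decision, the order rises to 3.

## 3 Misalignment compounds across turns

We first prove a lower bound for every tree, with an absolute constant.

**Theorem 3.1.** *Let $\Gamma$ have order $\kappa$. For every $\gamma>0$, $\mu\in[0,1]$, $T\ge1$ and centralized algorithm, there is an instance with misalignment at most $\mu$ on which*
$$\max_iR_i(T)\ge\Phi_\kappa(\mu,T)/768.$$

| Node | Owner | Stopping pays | Continuing leads to |
|---|---|---|---|
| $x_1$ | 1 | $(\Delta,\ 2\delta)$ | $x_2$ |
| $x_2$ | 2 | $(\Delta+\delta,\ \delta)$ | $x_3$ with probability $2\delta/\Delta$, otherwise payoff $(0,0)$ |
| $x_3$ | 1 | $(0,\ \Delta)$ | payoff $(\pm\delta,\ 0)$ |

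*Table 1: Two instances of order 3 that differ in one sign. Mean rewards are $1/2$ plus the entries shown, with $\delta\ll\Delta=\mu/6$.*

*Proof sketch.* Consider Table 1. Under the sign $+$, backward induction continues at $x_3$, stops at $x_2$ and continues at $x_1$. Under the sign $-$, all three decisions are reversed. An algorithm that does not learn the sign costs one of the players about $\delta$ per round.

Learning the sign takes about $\delta^{-2}$ visits to $x_3$. This requires continuing at $x_2$ about $\Delta\delta^{-3}$ times, and each such round costs player 1 about $\Delta$. Balancing $\Delta^2\delta^{-3}$ against $\delta T$ gives $\Delta^{1/2}T^{3/4}$. Each further random link contributes another factor of about $\Delta/\delta$. Appendix B gives the full proof, which embeds the construction in an arbitrary tree. ∎

On the hard instances, the relevant benchmarks equal the exact backward-induction payoffs. This gives a consequence that does not depend on the choice of benchmark.

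**Corollary 3.2.** *For every $k\ge2$ there is a two-player tree with $4k-3$ nodes that has the following property. For every $\mu\in(0,1]$, $T\le4^k$ and centralized algorithm, there is an instance with misalignment at most $\mu$ such that:*

1. *under backward induction, every decision has a unique best action, with margin at least $\mu/48$; and*
2. *some player's expected total reward is at least $\mu T/384$ below $T$ times its backward-induction payoff.*

## 4 Matching regret bounds for every game tree

### 4.1 Main Algorithm

Each decision node runs its own bandit algorithm. The length of its exploration depends on its *rank* $r(x)$, the largest number of random links in a chain that starts at $x$.

Let $h(x)$ be the height of $x$, with leaves at height 0. Set $M(z)=1$ at leaves. For an internal node $x$, let $m(x)$ be the largest value of $M(y)$ over its children $y$, and let $M(x)$ be $m(x)$ times the number of children. Write $H$ and $M$ for the values of $h$ and $M$ at the root. In a balanced tree, $M$ is the number of leaves.

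Let $L=2\ln(4|\mathcal P|MT^2)$. Given an accuracy $\theta>0$, set $\rho=\max\{1,\lceil\mu/\theta\rceil\}$, and give each decision node the budget
$$b(x)=2^{h(x)}\,\lceil L/\theta^2\rceil\,\rho^{\,r(x)}.$$
For any node $x$, let $f_i(x)$ be the largest budget of a decision node at or below $x$ that is *not* owned by $i$. If there is none, let $f_i(x)=0$.

**Algorithm 1: EliminateThenCommit$(\theta)$ at a node $x$ with owner $i$.** Set $N_x=m(x)b(x)$ and
$$w_x(s)=8^{h(x)-1}\Big(\sqrt{m(x)Ls}+\mu\min\{s,\ m(x)f_i(x)\}\Big).$$
Let $X_i(a,s)$ be player $i$'s total reward from the first $s$ plays of action $a$. All actions start active.

1. For each *sweep* $s=1,\dots,N_x$:
   - On successive visits to $x$, play each active action once.
   - Deactivate each $a$ with $X_i(a,s)<\max_{a'\text{ active}}X_i(a',s)-2w_x(s)$.
2. Commit to an active action that maximizes $X_i(a,N_x)-X_i(a,N_x/2)$, and play it on all later visits.

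Sweeps and tie-breaking follow a fixed order of the actions.

**Theorem 4.1.** *Let $\Gamma$ have order $\kappa$, and consider strong decentralization. Let $\theta_0=\sqrt{ML/T}$ and $\theta=\max\{\theta_0,(\mu^{\kappa-1}\theta_0^2)^{1/(\kappa+1)}\}$. Suppose that every decision node runs EliminateThenCommit$(\theta)$. Then on every instance with misalignment at most $\mu$,*
$$\max_iR_i(T)\le C^H\big(1+\tfrac1\gamma\big)\Big(\sqrt{MLT}+(ML)^{\frac1{\kappa+1}}\mu^{\frac{\kappa-1}{\kappa+1}}T^{\frac\kappa{\kappa+1}}\Big),$$
*where $C$ is an absolute constant.*

*Proof sketch.* The game may have many approximate equilibria with very different payoffs, so we measure errors against the random profile to which the learners commit. A node experiments only among actions that its owner cannot yet distinguish. It therefore distorts its owner's rewards little, while it distorts other players' rewards by about $\mu$ per visit (Lemma C.1).

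If no chance node separates it from an ancestor, the ancestor discards the distorted observations by using only its later sweeps. Otherwise the ancestor must dilute them, and the factor $\rho$ in the budget does exactly this (Lemma C.2). Finally, the opening nodes need not finish learning. Their owners have low regret, so their play is a good approximate equilibrium on average, and the benchmark converts this into a guarantee for everyone. The full proof is in Appendix C. ∎

### 4.2 The classification

Theorems 3.1 and 4.1 together give our main result.

**Corollary 4.2.** *Fix a set of players, a game tree of order $\kappa$ and a maximum tolerance $\gamma>0$. There is a constant $C'$ such that, for all $\mu\in[0,1]$ and $T\ge2$, the minimax regret under each of the three information structures lies between*
$$\Phi_\kappa(\mu,T)/768\qquad\text{and}\qquad C'\sqrt{\log T}\;\Phi_\kappa(\mu,T).$$

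For a Stackelberg game with action sets $\mathcal A$ and $\mathcal B$, we have $H=\kappa=2$ and $M=|\mathcal A||\mathcal B|$. For fixed $\gamma$, Theorem 4.1 then interpolates between the $\tilde O(\sqrt{|\mathcal A||\mathcal B|T})$ bound of Kao et al. at $\mu=0$ and the $\tilde O((|\mathcal A||\mathcal B|)^{1/3}T^{2/3})$ bound of Donahue et al. at $\mu=1$.

## 5 Markov games with polynomial dependence on size

The constant in Theorem 4.1 is large when turns are long. We now show that public moves allow polynomial dependence on the number of states and on the horizon.

A *turn-based Markov game* is played on a known acyclic graph with $S$ states, starting from a fixed state $s_0$. Each play visits at most $H$ states. A nonterminal state has an owner and at most $A$ actions, and action $a$ at state $s$ leads to a successor drawn from an unknown distribution $P_{s,a}$. Terminal states pay rewards as leaves do. The benchmarks are those of the game unfolded into a tree.

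The *turn* of a nonterminal state is one plus the number of changes of owner on the way to it. We assume that there are at most $k$ turns and that the state determines the turn. Adding a counter to the state ensures the latter, at the cost of a factor $k$ in $S$. The response states are those of turn at least 2.

In this section, let $L=2\ln(2|\mathcal P|SAT^2)$. Give each terminal state one dummy action. Let $n(s,a)$ be the number of earlier plays of $(s,a)$, let $\hat P_{s,a}$ be the empirical transition distribution, and let
$$\alpha(s,a)=\min\{1,\sqrt{SL/n(s,a)}\}.$$
If $n(s,a)=0$, take $\alpha(s,a)=1$ and let the estimates be arbitrary. We write $P_{s,a}f$ for the expectation of $f$ under $P_{s,a}$.

**Algorithm 2: FreezeAndPlan$(\theta)$.** Each response state $s$ starts *unfrozen* and may later be permanently *frozen* to an action $\sigma(s)$. Before each round, the following quantities are computed backward from the terminal states. The uncertainties $U$ and $W$ are public, and the value estimates are private.

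1. *Evaluate later turns.*
   - At a terminal state, $U=\alpha$, and $\hat V_i$ is player $i$'s empirical mean reward, clipped to $[0,1]$.
   - At an unfrozen response state, $U=1$ and $\hat V_i=0$.
   - At a frozen state $s$, with $a=\sigma(s)$, let $U(s)=\min\{1,\alpha(s,a)+\hat P_{s,a}U\}$ and $\hat V_i(s)=\hat P_{s,a}\hat V_i$.
2. *Plan within a turn.* At an unfrozen response state $s$ with owner $i$, let
$$W(s,a)=\min\{1,\alpha(s,a)+\hat P_{s,a}W'\},\qquad W(s)=\max_aW(s,a),\qquad \hat Q(s,a)=\hat P_{s,a}V',$$
where
$$(W'(s'),V'(s'))=\begin{cases}(W(s'),\ \max_a\hat Q(s',a))&\text{if $s'$ is in the same turn and unfrozen,}\\(0,\ \text{the value stored at }s')&\text{if $s'$ is in the same turn and frozen,}\\(U(s'),\ \hat V_i(s'))&\text{otherwise.}\end{cases}$$
3. *Plan the first turn.* At states of turn 1, with owner $i$, let $\bar Q(s,a)=\min\{1,\alpha(s,a)+\hat P_{s,a}\bar V\}$. Here $\bar V(s')=\max_a\bar Q(s',a)$ in turn 1, and $\bar V=\min\{1,\hat V_i+U\}$ elsewhere.

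During the round, the owner of the current state $s$ acts as follows.

- In turn 1, it maximizes $\bar Q(s,\cdot)$.
- At a frozen state, it plays $\sigma(s)$.
- At an unfrozen response state with $W(s)>\theta$, it maximizes $W(s,\cdot)$.
- At an unfrozen response state with $W(s)\le\theta$, it freezes $s$ to a maximizer of $\hat Q(s,\cdot)$, stores the maximum and plays that action.

Since $W$ and the moves are public, every player knows when a state is frozen, and to which action.

**Theorem 5.1.** *Consider a weakly decentralized Markov game with at most $k$ turns and arbitrary mean rewards in $[0,1]$. Let $D=HS^2AL$ and $\theta=4(D/T)^{1/(k+1)}$. Then FreezeAndPlan$(\theta)$ guarantees*
$$\max_iR_i(T)=O\Big(\big(H+\tfrac1\gamma\big)H^2\,D^{\frac1{k+1}}\,T^{\frac k{k+1}}\Big),$$
*with an absolute implied constant.*

*Proof sketch.* A visit to an unfrozen state makes expected progress of order $\theta$. It gathers new transition data, freezes a state, or reaches an unfrozen state of a later turn. The number of such visits therefore grows by a factor $O(1/\theta)$ from one turn to the preceding one, and totals $O(D(4/\theta)^k)$. Optimism handles the first turn. The full proof is in Appendix D. ∎

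The exponent is optimal, by Theorem 3.1 applied to Example 2.4.

The case $k=1$ also puts Corollary 3.2 in perspective. A planner who maximizes one player's reward and ignores the others gives everyone regret at most $2\mu T+\tilde O(\sqrt T)$, with polynomial factors in the second term. Indeed, every benchmark is at most that player's optimal value plus $\mu$, and every mean reward is at least that player's minus $\mu$. Corollary 3.2 shows that with $\lceil\log_4T\rceil$ turns, the term $\mu T$ cannot be improved by more than a constant factor.

## 6 Discussion

We determined how quickly all players can secure their tolerant benchmarks in any finite game of perfect information. The exponent depends on the handoffs that are separated by chance. It does not depend on the length of a turn or on whether learning is centralized.

These results suggest two design principles. First, rare handoffs are costly: an occasional escalation to another agent can slow learning more than a long deterministic exchange. Second, partial alignment becomes more valuable as interactions lengthen, since regret scales as $\mu^{1/3}$ at order 2 and almost linearly in $\mu$ at high order.

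Several questions remain open. Our bounds match in $T$ and $\mu$, but we have not determined the optimal dependence on the size of the game or on a shrinking $\gamma$. We prescribe every player's algorithm, and it would be useful to have black-box conditions like those that Donahue et al. give for the follower. Finally, we do not know which exponents arise with simultaneous moves or imperfect information.

## Appendix A: Auxiliary lemmas

For a Stackelberg game, Donahue et al. let $\mathcal B_\epsilon(a)$ be the set of the follower's $\epsilon$-best responses to $a$, and define
$$\lambda_\epsilon=\max_a\min_{b\in\mathcal B_\epsilon(a)}v_1(a,b),\qquad \mathcal A_\epsilon=\Big\{a:\max_{b\in\mathcal B_\epsilon(a)}v_1(a,b)\ge\lambda_\epsilon-\epsilon\Big\}.$$
Their benchmarks are $\inf_{\epsilon\le\gamma}(\epsilon+\lambda_\epsilon)$ for the leader and $\inf_{\epsilon\le\gamma}(\epsilon+\min_{a\in\mathcal A_\epsilon}\max_bv_2(a,b))$ for the follower.

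**Lemma A.1.** *These benchmarks equal $\beta_1$ and $\beta_2$.*

*Proof.* The follower's strategies in $\epsilon$-equilibria are exactly the selections $a\mapsto b(a)\in\mathcal B_\epsilon(a)$. Minimizing $\mathrm{BR}_1=\max_av_1(a,b(a))$ over these selections gives $\lambda_\epsilon$.

To make a given action $a$ an $\epsilon$-best choice for the leader, the most favorable selection maximizes $v_1$ at $a$ and minimizes it elsewhere. Hence $a$ is played in some $\epsilon$-equilibrium if and only if $a\in\mathcal A_\epsilon$. In that case $\mathrm{BR}_2=\max_bv_2(a,b)$. ∎

**Lemma A.2.** *Suppose that each path has at most $H$ decision nodes, and let $\Lambda=H+2+1/\gamma$. If $\pi$ is an $\epsilon$-equilibrium for some $\epsilon\ge0$, then $\beta_i\le V_i^\pi+\Lambda\epsilon$ for all $i$.*

*Proof.* Backward induction gives a 0-equilibrium, so $\beta_i\le1$. This settles the case $\epsilon>\gamma$.

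Now let $\epsilon\le\gamma$. Changing only its opening moves gains player $i$ at most $\epsilon$. By condition 1 of Definition 2.1 and backward induction, changing its responses as well gains at most a further $H\epsilon$. So $\beta_i\le\epsilon+\mathrm{BR}_i(\pi)\le V_i^\pi+(H+2)\epsilon$. ∎

**Lemma A.3.** *Let $x\prec y$ be decision nodes.*

1. *We have $r(y)\le r(x)$.*
2. *If $o(x)\ne o(y)$ and a chance node lies between them, then $r(y)\le r(x)-1$.*
3. *If $o(x)\ne o(y)$, then $r(y)\le\kappa-2$. In particular, this holds for every response node $y$.*

*Proof.* Take a chain from $y$ with $r(y)$ random links. If $o(x)=o(y)$, replace $y$ by $x$, which keeps every random link random. Otherwise put $x$ in front of the chain. The new link is the first, so it counts, and in part 2 it is random. ∎

## Appendix B: Proofs of regret lower bounds

We use two standard tools. The first is Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The second is the divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1). In our setting it says the following. Suppose that two instances differ only by $2\delta$ in one player's mean reward at some set of leaves. Then the KL divergence between the laws of the interaction is $2\delta^2$ times the expected number of visits to these leaves in the first instance.

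### B.1 The hard instances

Let $\kappa\ge2$ and $\mu>0$. Set $\Delta=\mu/6$, take $0<\delta\le\Delta/8$, and let $p=2\delta/\Delta$. Mean rewards will be $1/2$ plus the *payoffs* below, and we shift values and benchmarks in the same way.

**The spine.** Choose a chain $x_1\prec\dots\prec x_d$ that attains the order, and write $i_l=o(x_l)$. We may assume that $x_1$ has no decision ancestor. Otherwise, its topmost decision ancestor can either replace it or be put in front of it, without lowering the count. Exactly $\kappa-2$ links after the first are random. Rename the players so that $i_1=1$ and $i_2=2$.

Let $x_{d+1}$ be a child of $x_d$, and call the path from the root to $x_{d+1}$ the *spine*. Payoffs are constant on the subtree of $x_{d+1}$, and on each subtree that hangs off the spine. A decision node on the spine above $x_{d+1}$ either *continues* along the spine or *stops*, and all its ways of stopping pay the same.

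**Chance moves.** In each random link after the first, one chance node stays on the spine with probability $p$. All other chance nodes above $x_{d+1}$ stay on it with probability 1. Leaving the spine at a chance node pays 0 to everyone. For $2\le l<d$, let $p_l=p$ if the link $(x_l,x_{l+1})$ is random, and $p_l=1$ otherwise. The remaining chance probabilities are fixed arbitrarily.

**Payoffs.** The two instances differ only at $x_{d+1}$, which pays $\pm\delta$ to player $i_d$ and 0 to the others.

We define the stopping payoff $s_l$ of $x_l$ for $l=d,\dots,2$ in turn. Let $c_l^\pm$ be the expected payoff vector from continuing at $x_l$, when later chain nodes act optimally and all other spine nodes continue. We maintain the invariant
$$|c_l^+[i_l]-c_l^-[i_l]|\ge2\delta,\qquad \|c_l^\pm\|_\infty\le2\delta,\tag{1}$$
which holds for $l=d$.

Let $s_l[i_l]$ be the midpoint of $c_l^+[i_l]$ and $c_l^-[i_l]$. Then $x_l$ should continue in one instance and stop in the other, with margin at least $\delta$ in both.

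If $l\ge3$, let $s_l[i_{l-1}]=\pm2\delta/p_{l-1}$, and let the remaining coordinates be 0. The sign is opposite to that of $c_l[i_{l-1}]$ in the instance where $x_l$ continues, and is arbitrary if that number is 0. The optimal values at $x_l$ in the two instances then differ by at least $2\delta/p_{l-1}$ for player $i_{l-1}$. All their coordinates are at most $2\delta/p_{l-1}$ in absolute value. Multiplying by $p_{l-1}$ gives (1) for $l-1$.

At the top of the chain, let $u=s_2[2]$, so that $|u|\le2\delta$. Set
$$s_2[1]=\Delta+\delta,\qquad s_1[1]=\Delta,\qquad s_1[2]=u+\delta,$$
and let the remaining coordinates of $s_1$ and $s_2$ be 0. Finally, stopping at a decision node outside the chain pays $-3\Delta$ to its owner and $u$ to everyone else.

All payoffs lie in $[-3\Delta,2\Delta]$. The mean rewards therefore lie in $[0,1]$, and the misalignment is at most $\mu$. Let $\mathcal S$ be the instance in which $x_2$ should stop, and $\mathcal C$ the one in which it should continue.

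**Lemma B.1.** *In both instances and under every profile, continuing at $x_l$ with $l\ge2$ gives each player expected payoff at most $2\delta$.*

*Proof.* We use downward induction on $l$, and the case $l=d$ is immediate. If the profile stops strictly between $x_l$ and $x_{l+1}$, every possible payoff is $0$, $u$ or $-3\Delta$. Otherwise the expected payoff is $p_l$ times the value at $x_{l+1}$. That value is at most $2\delta/p_l$ whether $x_{l+1}$ stops or continues. ∎

**Lemma B.2.** *We have $\beta_1(\mathcal S)=\Delta+\delta$, $\beta_1(\mathcal C)=\Delta$ and $\beta_2(\mathcal C)=u+\delta$. These are the corresponding backward-induction payoffs.*

*Proof.* First let $\epsilon<\delta$, and let $\sigma$ be an $\epsilon$-equilibrium. Work backward through the response nodes on the spine. Those outside the chain continue, since they get at least $-\Delta$ rather than $-3\Delta$. Those in the chain act optimally, since their margins are at least $\delta$.

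In $\mathcal S$, player 1 therefore gets $\Delta+\delta$ by continuing at its opening nodes. In $\mathcal C$, continuing at $x_1$ gives player 1 at most $2\delta<\Delta-\epsilon$. So $\sigma$ stops at $x_1$, and players 1 and 2 get $\Delta$ and $u+\delta$. The same reasoning identifies the backward-induction payoffs, which bound the benchmarks from above by the choice $\epsilon=0$.

Now let $\epsilon\ge\delta$. Against any profile, player 1 gets $\Delta$ by stopping at $x_1$. Player 2 gets at least $u$ by continuing at its nodes above $x_2$ and stopping at $x_2$. Adding $\epsilon$ gives at least $\Delta+\delta$ and $u+\delta$, respectively. ∎

**Lemma B.3.** *If $\delta^2p^{\kappa-1}T\le1$, then under every centralized algorithm, the largest of $R_1(\mathcal S)$, $R_1(\mathcal C)$ and $R_2(\mathcal C)$ is at least $\delta T/8$.*

*Proof.* Call this largest regret $R$. Let $N$ and $N'$ be the numbers of rounds that stop and continue at $x_2$, respectively. Given the past and its internal randomness, the algorithm follows a profile in each round, and no randomness of the game acts above $x_2$. By Lemma B.1, expected payoffs are as follows.

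| The round | Player 1 | Player 2 |
|---|---|---|
| ends above $x_2$ | $\le\Delta$ | $\le u+\delta$ |
| stops at $x_2$ | $\Delta+\delta$ | $u$ |
| continues at $x_2$ | $\le2\delta$ | $\le2\delta\le u+4\delta$ |

Lemma B.2 and $\Delta\ge8\delta$ now give
$$R_1(\mathcal S)\ge\max\Big\{\delta\,\mathbb E_{\mathcal S}[T-N],\ \tfrac\Delta2\,\mathbb E_{\mathcal S}[N']\Big\},$$
$$R_1(\mathcal C)\ge\delta\,\mathbb E_{\mathcal C}[6N'-N],\qquad R_2(\mathcal C)\ge\delta\,\mathbb E_{\mathcal C}[N-3N'].$$
Let $\mathrm{TV}$ be the total variation distance between the laws of the interaction in the two instances. Then
$$4R\ge R_1(\mathcal S)+R_1(\mathcal C)+2R_2(\mathcal C)\ge\delta\big(T-\mathbb E_{\mathcal S}N+\mathbb E_{\mathcal C}N\big)\ge\delta T(1-\mathrm{TV}).\tag{2}$$

Suppose that $R<\delta T/8$. Then $\mathbb E_{\mathcal S}N'\le2R/\Delta\le pT/8$. A round that continues at $x_2$ reaches $x_{d+1}$ with probability at most $p^{\kappa-2}$. Hence
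$$\mathrm{KL}\le2\delta^2p^{\kappa-2}\cdot pT/8\le1/4.$$
So $\mathrm{TV}<1/2$, and (2) gives $R>\delta T/8$, a contradiction. ∎

### B.2 Proof of Theorem 3.1

We first obtain the $\sqrt T$ term. Let chance lead surely to a topmost decision node, and give all players the same rewards. One action pays $1/2\pm\delta$ and the others pay $1/2$, where $\delta=1/(4\sqrt T)$. The owner's benchmark is the best mean reward. Here $\mathrm{KL}\le1/8$, so $\mathrm{TV}\le1/4$. The owner's regrets in the two instances sum to at least $\delta T(1-\mathrm{TV})$, so one of them is at least $3\sqrt T/32$. This proves the theorem if $\kappa=1$ or $\mu^2T\le1$, since then $\Phi_\kappa\le2\sqrt T$.

Otherwise, apply Lemma B.3 with
$$\delta=\min\Big\{\Delta/8,\ (\Delta/2)^{\frac{\kappa-1}{\kappa+1}}T^{-\frac1{\kappa+1}}\Big\}.$$
Its hypothesis holds because $\delta^2p^{\kappa-1}T=\delta^{\kappa+1}(2/\Delta)^{\kappa-1}T\le1$. Since $\mu^2T>1$, we have $\delta\ge\frac1{48}\mu^{\frac{\kappa-1}{\kappa+1}}T^{-\frac1{\kappa+1}}$. The regret is thus at least $1/384$ times the second term of $\Phi_\kappa$, which is the larger of its two terms. ∎

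### B.3 Proof of Corollary 3.2

Take $k$ binary decision nodes with alternating owners along a spine. Put one binary chance node in each link after the first, and make all remaining children leaves. This tree has $4k-3$ nodes and order $k$. Set $\delta=\Delta/8=\mu/48$, so that $p=1/4$. All margins are at least $\delta$, and $\delta^2p^{k-1}T\le4\delta^2\le1$. Lemmas B.2 and B.3 give the result. ∎

## Appendix C: Proofs for Section 4

We may assume that $\theta_0\le1$, since otherwise the claimed bound exceeds $T$. Then $\theta\le1$.

**Notation.** Draw all randomness in advance. Each chance node has a *tape* of independent moves, and each leaf has a tape of independent reward vectors. The $n$th visit to a node reads the $n$th entry of its tape.

Every learner is deterministic and uses only the rounds that pass through its node. The outcome of the $n$th visit to $x$ is therefore a function of the tapes at or below $x$. This defines the outcome for all $n\le T$, even if $x$ is actually visited less often. Let $X_j(x,n)$ be player $j$'s total reward over the first $n$ of these visits. This agrees with the notation of Algorithm 1.

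We define a random *reference profile* $\sigma$ from the leaves upward. If $x$ commits within these $T$ visits, then $\sigma(x)$ is the action it commits to. Otherwise $\sigma(x)$ is the first best action for its owner, given $\sigma$ below $x$. Write $V_j(x)=V_j^\sigma(x)$, which depends only on the tapes at or below $x$.

If no node of a set $Z$ is an ancestor of another, induction gives $\sum_{z\in Z}M(z)\le M$. In particular, the tree has at most $M$ leaves and at most $2M$ nodes.

**Clean event.** Let $G$ be the event that the following hold for all players $j$ and all $n\le T$.

- At each leaf $z$, $|X_j(z,n)-nv_j(z)|\le\sqrt{Ln}$.
- At each chance node $x$ with tape $y_1,y_2,\dots$, $\big|\sum_{s\le n}(V_j(y_s)-V_j(x))\big|\le\sqrt{Ln}$.

The tape of a chance node is independent of the values of its children. By Gaussian and Hoeffding tail bounds, each inequality fails with probability at most $2e^{-L/2}$. A union bound gives $\mathbb P[G]\ge1-1/T$.

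The first lemma shows that the distortion in a player's rewards is controlled by the budgets of the *other* players' nodes.

**Lemma C.1.** *On $G$, for all nodes $x$, players $j$ and $n\le T$,*
$$|X_j(x,n)-nV_j(x)|\le e_j(x,n):=8^{h(x)}\Big(\sqrt{M(x)Ln}+\mu\min\{n,\ M(x)f_j(x)\}\Big).$$

*Proof.* We use induction on the height. For leaves, the claim is part of $G$. For an internal node $x$, suppose that $n_a$ of its first $n$ visits go to the child $a$. Then
$$X_j(x,n)-nV_j(x)=\sum_a\big(X_j(a,n_a)-n_aV_j(a)\big)+\sum_an_a\big(V_j(a)-V_j(x)\big).\tag{3}$$
We have $M(a)\le m(x)$ and $f_j(a)\le f_j(x)$. Also, by Cauchy–Schwarz and the definition of $M(x)$,
$$\sum_a\sqrt{m(x)Ln_a}\le\sqrt{M(x)Ln},\qquad\sum_a\min\{n_a,m(x)f_j(x)\}\le\min\{n,M(x)f_j(x)\}.\tag{4}$$
So the first sum in (3) is at most $e_j(x,n)/8$ in absolute value. At a chance node, the second sum is at most $\sqrt{Ln}\le e_j(x,n)/8$ in absolute value, and we are done.

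Now let $x$ be a decision node with owner $i$. By induction, $|X_i(a,s)-sV_i(a)|\le w_x(s)$ for all actions $a$ and all $s\le T$. Hence no best action is ever deactivated, and every action $a$ that survives sweep $s$ satisfies
$$s\Big(\max_{a'}V_i(a')-V_i(a)\Big)\le4w_x(s).$$
The action $\sigma(x)$ survives every sweep completed within the $T$ visits. If $n_a\ge2$ and $a\ne\sigma(x)$, then both $a$ and $\sigma(x)$ survived sweep $n_a-1$. Since $w_x$ is nondecreasing and $w_x(1)\ge1$, every action satisfies
$$n_a|V_i(a)-V_i(x)|\le5w_x(n_a).\tag{5}$$

If $j=i$, then (4) and (5) bound the second sum in (3) by $5e_i(x,n)/8$.

If $j\ne i$, then $|V_j(a)-V_j(x)|\le|V_i(a)-V_i(x)|+2\mu$. The node $x$ commits within $M(x)b(x)$ visits, and $b(x)\le f_j(x)$. Therefore
$$n':=\sum_{a\ne\sigma(x)}n_a\le\min\{n,M(x)f_j(x)\}.$$
Apply (5) to the actions $a\neq\sigma(x)$, using $w_x(s)\le8^{h(x)-1}(\sqrt{m(x)Ls}+\mu s)$. This bounds the second sum in (3) by
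$$5\cdot8^{h(x)-1}\big(\sqrt{M(x)Ln}+\mu n'\big)+2\mu n'\le7e_j(x,n)/8.$$
In both cases the two sums add up to at most $e_j(x,n)$. ∎

The second lemma shows that the reference profile is nearly optimal everywhere.

**Lemma C.2.** *Let $\eta=2\cdot8^H\theta$. On $G$, every decision node $x$ satisfies $V_{o(x)}(x)\ge\max_aV_{o(x)}(a)-\eta$.*

*Proof.* If $x$ does not commit within $T$ visits, this holds by definition. Otherwise, write $i=o(x)$ and $N=N_x\le T$. Let $a$ be an action that is still active at the end.

If $a$ is a decision node, then $b(a)\le b(x)/2$ by Lemma A.3(1). So $a$ commits within $M(a)b(a)\le N/2$ visits. When it commits, it has played $\sigma(a)$ exactly $N_a$ times. By the same argument, $\sigma(a)$ has then committed if it is a decision node, and so on down the tree.

Let $\bar a$ be the first chance node or leaf reached from $a$ by following $\sigma$, where possibly $\bar a=a$. We have shown that visits $N/2+1,\dots,N$ to $a$ are consecutive visits to $\bar a$. They are among its first $N$ visits, and $V_i(\bar a)=V_i(a)$.

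Any decision node below $\bar a$ is separated from $x$ by a chance node. So Lemma A.3(2) gives $f_i(\bar a)\le b(x)/\rho$. Since $M(\bar a)\le m(x)$ and $N=m(x)b(x)$,
$$e_i(\bar a,N)\le8^{H-1}N\Big(\sqrt{L/b(x)}+\mu/\rho\Big)\le2\cdot8^{H-1}\theta N.$$
Apply Lemma C.1 to $\bar a$ at both ends of this window of $N/2$ visits. The average reward of $a$ over the last $N/2$ sweeps is then within $8^H\theta$ of $V_i(a)$. A best action is still active, so the chosen action is within $\eta$ of the best. ∎

*Proof of Theorem 4.1.* Let $b^*$ be the largest budget of a response node, or 0 if there is none. Let
$$E=8^H\big(\sqrt{MLT}+\mu Mb^*\big),$$
and let $n_x$ now denote the actual number of visits to $x$. Suppose that no node of $Z$ is an ancestor of another, and that players $j_z$ satisfy $f_{j_z}(z)\le b^*$ for $z\in Z$. On $G$, Lemma C.1 and Cauchy–Schwarz give
$$\sum_{z\in Z}|X_{j_z}(z,n_z)-n_zV_{j_z}(z)|\le E.\tag{6}$$

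**Reducing to profiles.** Let $Y$ consist of the first response node or leaf on each path, and let $y_t\in Y$ be the one reached in round $t$. Define the profile $\pi_t$ to equal $\sigma$ at response nodes. At each opening node, it takes the action that the learner would play if visited in round $t$.

Condition on the tapes at or below $Y$ and on the first $t-1$ rounds. This determines $\pi_t$ and the values on $Y$, while the chance moves above $Y$ in round $t$ are fresh. So $y_t$ has the distribution induced by $\pi_t$, and $\mathbb E[V_j(y_t)]=\mathbb E[V_j^{\pi_t}]$.

Apply (6) to $Y$ and to the set of leaves. On $G$, both $\sum_tV_j(y_t)$ and $\sum_tv_j(z_t)$ are within $E$ of player $j$'s total reward. Off $G$, they differ by at most $T$. Therefore
$$R_j(T)\le\mathbb E\sum_t\big(\beta_j-V_j^{\pi_t}\big)+2E+1.\tag{7}$$

**Errors at opening nodes.** Let $O$ be the set of decision nodes with no decision ancestor, and let $q_x$ be the probability that chance leads to $x\in O$. All opening nodes below $x$ belong to $o(x)$, so $f_{o(x)}(x)\le b^*$. Let $V^*(x)$ be the best value at $x$ that $o(x)$ can obtain by choosing its opening moves, with $\sigma$ at response nodes. Define
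$$g_t=\sum_{x\in O}q_x\big(V^*(x)-V^{\pi_t}_{o(x)}(x)\big).$$
Every term is nonnegative, so no player gains more than $g_t$ by changing its opening moves in $\pi_t$. The same conditioning as above gives
$$\mathbb E\sum_tg_t=\mathbb E\sum_{x\in O}\ \sum_{t:\ x\text{ is visited}}\big(V^*(x)-V_{o(x)}(y_t)\big).$$
On $G$, Lemma C.2 and backward induction give $V^*(x)\le V_{o(x)}(x)+H\eta$. Apply (6) to $O$, and to the nodes of $Y$ below $O$, using player $o(x)$ in the subtree of $x$. This bounds the double sum by $H\eta T+2E$ on $G$. Off $G$ it is at most $T$. Hence
$$\mathbb E\sum_tg_t\le H\eta T+2E+1.\tag{8}$$

**Regret for every player.** On $G$, Lemma C.2 shows that $\pi_t$ is an $(\eta+g_t)$-equilibrium. Combining Lemma A.2 with (7) and (8) gives
$$R_j(T)\le\Lambda\big((H+1)\eta T+2E+1\big)+2E+2.$$

It remains to show that $E\le2^{O(H)}\theta T$. We have $\sqrt{MLT}=\theta_0T\le\theta T$. If $\kappa=1$, then $b^*=0$. Otherwise Lemma A.3(3) gives
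$$\mu Mb^*\le2^{H+1}\,T\,\mu\,\rho^{\kappa-2}\,\theta_0^2/\theta^2.$$

- If $\mu\le\theta_0$, then $\theta=\theta_0$ and $\rho=1$. The right side is at most $2^{H+1}\theta T$.
- If $\mu>\theta_0$, then $\theta^{\kappa+1}=\mu^{\kappa-1}\theta_0^2$ and $\theta\le\mu$, so $\rho\le2\mu/\theta$. The right side is at most $2^{H+\kappa-1}\theta T$, and $\kappa\le H$.

Thus $R_j(T)\le2^{O(H)}(1+1/\gamma)\,\theta T$, which implies the claimed bound. ∎

## Appendix D: Proofs for Section 5

We may assume that $\theta\le1$, since otherwise the claimed bound is trivial.

**Notation.** Let $\mathbb E_t$ denote expectation given everything observed before round $t$. Within a round, the words *frozen* and *unfrozen*, and all computed quantities, refer to the start of that round.

Let $Z_t$ be the sum of $\alpha$ over the pairs visited in round $t$. Each pair is visited at most once per round, and any $n$ of its visits contribute at most $1+2\sqrt{SLn}$. By Cauchy–Schwarz, every set $\mathcal T$ of rounds satisfies
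$$\sum_{t\in\mathcal T}Z_t\le D+2\sqrt{D|\mathcal T|}.\tag{9}$$

We extend the actions frozen by the end of round $T$ to a choice $\sigma$ at all response states, working from the last turn backward. For a response state $s$, let $Q^*(s,a)$ be its owner's value from playing $a$, acting optimally for the rest of this turn, and following $\sigma$ in later turns. Let $V^*(s)=\max_aQ^*(s,a)$. If $s$ is never frozen, let $\sigma(s)$ maximize $Q^*(s,\cdot)$.

**Clean event.** Let $G_t$ be the event that the following hold at the start of round $t$.

- For all nonterminal pairs and all $[0,1]$-valued functions $f$, $|(\hat P_{s,a}-P_{s,a})f|\le\alpha(s,a)$.
- At all terminal states and for all players $i$, $|\hat V_i-v_i|\le\alpha$.

Let $G=\bigcap_tG_t$. Hoeffding's inequality and a union bound over sets of states show that, after $n$ samples, $\|\hat P_{s,a}-P_{s,a}\|_1>\sqrt{SL/n}$ has probability at most $2^Se^{-SL/2}\le2e^{-L/2}$. The Gaussian tail bound gives the same failure probability for each reward estimate. A union bound over pairs, players and $n\le T$ gives $\mathbb P[G]\ge1-1/T$.

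**Lemma D.1.** *On $G$, $\sigma$ satisfies condition 1 of Definition 2.1 with $\epsilon=2H^2\theta$.*

*Proof.* In every round, $|\hat V_i-V_i^\sigma|\le U$ at all response and terminal states. This is immediate at terminal and unfrozen states. At frozen states it follows by backward induction from
$$|\hat P\hat V_i-PV_i^\sigma|\le\hat P|\hat V_i-V_i^\sigma|+\alpha.$$

Let $h(s)$ be the largest number of nonterminal states on a path from $s$. We prove two claims together by induction on $h(s)$.

- While $s$ is unfrozen, $|\hat Q(s,a)-Q^*(s,a)|\le W(s,a)+(h(s)-1)\theta$.
- A value stored at $s$ is within $h(s)\theta$ of $V^*(s)$.

By the induction hypothesis and the previous paragraph, the error of $V'(s')$ at each successor is at most $W'(s')+(h(s)-1)\theta$. Replacing $\hat P$ by $P$ adds at most $\alpha(s,a)$, and the total error never exceeds 1. This gives the first claim. The second follows because $W(s)\le\theta$ when $s$ is frozen.

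Consequently $Q^*(s,\sigma(s))\ge V^*(s)-2H\theta$ at every response state. Summing over the rest of the turn gives $V^\sigma_{o(s)}(s)\ge V^*(s)-2H^2\theta$. No action followed by $\sigma$ is worth more than $V^*(s)$ to the owner. ∎

For $j\ge2$, let $\mathcal T_j$ be the set of rounds that visit an unfrozen state of turn $j$ or later, and let $K_j=\mathbb E|\mathcal T_j|$. Note that $K_{k+1}=0$.

**Lemma D.2.** *We have $K_2\le2D(4/\theta)^k=\theta T/2$.*

*Proof.* Fix $j\in\{2,\dots,k\}$ and a round $t$ in which $G_t$ holds. Consider play from a state $s$ onward under this round's policy, and define
$$F(s)=\mathbb E_t\Big[2\sum\alpha+\mathbf 1\{\text{an unfrozen state of turn}>j\text{ is visited}\}+\mathbf 1\{\text{some state becomes frozen}\}\Big].$$
Let $W'$ be the function of step 2 for turn $j$. We claim that $W'(s)\le F(s)$ at terminal states and at all states of turn at least $j$. We use backward induction.

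- At terminal states $W'=\alpha$, and at frozen states of turn $j$, $W'=0$.
- At unfrozen states of later turns, and at unfrozen states of turn $j$ with $W(s)\le\theta$, we have $F(s)\ge1$.
- In the remaining cases, the action $a$ that is played satisfies
$$W'(s)\le\alpha(s,a)+\hat P_{s,a}W'\le2\alpha(s,a)+P_{s,a}F\le F(s).$$

It follows that $F(s)\ge\theta$ at every unfrozen state of turn $j$.

Apply this at the first such state visited in each round, and sum over rounds. These rounds lie in $\mathcal T_j$, and at most $S$ rounds freeze a state. By (9) and Jensen's inequality,
$$\theta\cdot\mathbb E\,\#\{t:\ G_t\text{ holds and round $t$ visits an unfrozen state of turn }j\}\le2D+4\sqrt{DK_j}+K_{j+1}+S.$$
The expected count on the left is at least $K_j-K_{j+1}-1$. Therefore
$$\theta K_j\le4\sqrt{DK_j}+4D+2K_{j+1}.$$
Using $4\sqrt{DK_j}\le\theta K_j/2+8D/\theta$, we obtain
$$K_j\le24D/\theta^2+(4/\theta)K_{j+1}.$$
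Iterating from $K_{k+1}=0$ gives $K_2\le(32D/\theta^2)(4/\theta)^{k-2}=2D(4/\theta)^k$. ∎

*Proof of Theorem 5.1.* Let $\pi_t$ follow the policy of round $t$ in turn 1, and follow $\sigma$ afterward. It agrees with the policy actually played until an unfrozen response state is reached. For every player, the values of the two policies therefore differ by at most $\mathbb E_t[\mathbf 1\{t\in\mathcal T_2\}]$. This holds for every realization of $\sigma$.

Let $i$ be the first mover, and let $g_t$ be the most that it can gain by changing its opening moves in $\pi_t$. Assume that $G$ holds. At response and terminal states, the proof of Lemma D.1 gives $0\le\bar V-V_i^\sigma\le2U$. Backward induction then shows that $\bar V(s_0)$ is at least the value of every opening policy followed by $\sigma$. Hence $g_t\le\bar V(s_0)-V_i^{\pi_t}$.

For the action $a$ that is played, we have
$$\bar V(s)-V_i^{\pi_t}(s)\le2\alpha(s,a)+P_{s,a}(\bar V-V_i^{\pi_t})\quad\text{in turn 1},$$
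$$U(s)\le2\alpha(s,a)+P_{s,a}U\quad\text{at frozen states}.$$
Unrolling both inequalities gives
$$g_t\le\mathbb E_t\big[4Z_t+2\cdot\mathbf 1\{t\in\mathcal T_2\}\big].$$

By Lemma D.1, $\pi_t$ is a $(2H^2\theta+g_t)$-equilibrium on $G$. Lemma A.2 and (9) now give, for every player $j$,
$$R_j(T)\le\Lambda\Big(2H^2\theta T+4D+8\sqrt{DT}+2K_2\Big)+K_2+1.$$
Finally, $K_2\le\theta T/2$ by Lemma D.2, and $D\le\sqrt{DT}\le\theta T/4$ because $D\le T$. So $R_j(T)=O(\Lambda H^2\theta T)$, as claimed. ∎
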